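# A Short Proof That Function-Free Horn Clauses Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Nock and Jappy: unless $NP\subseteq QP$, the least weighted error of $\log^{d+2}n$ function-free Horn clauses over $n$ predicates cannot be approximated to within $n^{\log^d n}$. The original argument starts from an inapproximability theorem, passes through two reductions, and amplifies the gap by a product of samples. Ours uses only the NP-completeness of satisfiability and builds a single sample. Examples with one-literal bodies use up all but two of the clauses, and the remaining two must solve an instance of Set Splitting. With weights written in binary, the hypothesis $P\ne NP$ is enough. We end with the consequences for restricted classes of clauses and for unweighted samples.

## 1 Introduction and motivation

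Inductive Logic Programming (ILP) studies how to infer Horn clause programs from labelled examples. A small program seldom fits real data exactly, so a learner looks for one whose error is close to the least possible. Nock and Jappy [7] stated two limits on this task. For a constant number $k\ge3$ of clauses, no constant approximation factor is achievable unless $P=NP$. For $\log^{d+2}n$ clauses, even the factor $n^{\log^d n}$ is out of reach unless $NP\subseteq QP$. The second statement, their Theorem 4, is their main result.

Their argument starts from an inapproximability theorem of Höffgen and Simon [4] for a variant of 3-SAT. Graph gadgets carry it to a variant of colorability, which is then encoded as a sample. Finally, the sample is raised to the power $K=\log^{d+2}n$. Part of the proof is deferred to a technical report. The last step also leaves a point open, since the program exhibited for their Proposition 7 has $k^K$ clauses while only $K$ are allowed. We know of no other published proof of the theorem.

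The work closest to ours is older. Pitt and Valiant [9] showed that finding a $k$-term DNF consistent with a sample is NP-hard for each fixed $k\ge2$. We use their encoding of Set Splitting for two terms, and its graph version also appears in [7]. Two other ideas are borrowed. Lemma 1 below is an elementary case of Plotkin's least general generalization [10]. Turning a hard decision problem into a large gap by means of large weights goes back at least to Sahni and Gonzalez [11]. That device does not apply in this way to a single conjunction, where consistency is easy to decide; for that case see [2], [8] and the recent classification [1].

What we add is the observation that a positive example with a private predicate as its whole body needs a clause to itself. This brings the problem back to two clauses without any new negative example. One lemma justifies both this step and the encoding of Set Splitting, for arbitrary function-free clauses. No graph gadget, product or earlier inapproximability result is needed, and no result of [7] is used.

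Section 2 defines the problem and proves the lemma. Section 3 gives the reduction for any number $k$ of clauses. Section 4 obtains the main theorem by choosing the parameters, and Section 5 lists some extensions.

## 2 The ILP approximation problem

We view a clause as a set of literals. It is *function-free* if all its terms are variables or constants. A *program* is a finite set of function-free Horn clauses.

**Definition 1 (covering).** *A clause $C$ covers an example $e$ if it $\theta$-subsumes $e$, that is, if $C\theta\subseteq e$ for some substitution $\theta$. A program covers $e$ if one of its clauses does.*

The problem studied in [7] is the following.

**Name:** *Opt*(Weighted-Approx($g(.)$-function-free Horn clauses)), or $Opt(g)$ for short.
**Instance:** A sample of ground Horn clauses, divided into positive examples $S^+$ and negative examples $S^-$, each with a positive integer weight.
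**Feasible Solutions:** Programs with at most $g(n)$ clauses, where $n$ is the number of predicates of the sample other than the target predicate $q$.
**Cost Function:** The total weight of the uncovered positive examples and the covered negative examples.

An algorithm *approximates $Opt(g)$ to within $\rho(n)$* if it always returns a feasible program whose cost is at most $\rho(n)$ times the least cost. Logarithms are in base 2. We write $QP$ for the class of problems decidable in deterministic quasi-polynomial time, that is, time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

All our examples have the same shape. For a set $B$ of unary predicates other than $q$, let

$$e(B)\;=\;\Big(q(c_B)\leftarrow\bigwedge_{a\in B}a(c_B)\Big),$$

where different sets $B$ have different constants $c_B$. To test whether a clause covers $e(B)$, it suffices to try the substitution sending every variable to $c_B$. The cost of a program on such examples can therefore be computed in polynomial time.

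**Lemma 1.** *Let $B_1,\dots,B_r$ be distinct sets, with $r\ge2$. A function-free Horn clause that covers $e(B_1),\dots,e(B_r)$ also covers $e(B)$ whenever $B\supseteq B_1\cap\dots\cap B_r$.*

*Proof.* The clause contains no constant, because $e(B_1)$ and $e(B_2)$ have none in common. Its head, if it has one, has predicate $q$, and each predicate in its body belongs to every $B_i$. Sending all its variables to $c_B$ thus maps it into $e(B)$. □

## 3 Result on programs of $k$ clauses

We reduce from the following problem.

**Name:** Set Splitting.
**Instance:** A finite set $V$ with $|V|\ge3$, and a nonempty family $\mathcal F$ of subsets of $V$, each of size at least 2.
**Question:** Is there a *splitting*, that is, a partition of $V$ into two parts such that every $F\in\mathcal F$ meets both?

This problem is NP-complete [5], [3]. We recall the standard reduction from CNF satisfiability. Let $V$ consist of all literals and one more element $f$. Let $\mathcal F$ consist of the pairs $\{x,\bar x\}$ and the sets $D\cup\{f\}$, where $D$ ranges over the clauses of the formula. A partition is a splitting exactly when the part without $f$ is the set of true literals of a satisfying assignment.

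**Theorem 1.** *Given an instance $(V,\mathcal F)$ of Set Splitting and integers $k\ge2$, $W\ge2$ and $n\ge|V|+k$, one can build a sample with $n$ predicates on which the least cost of a program with at most $k$ clauses is*

- *exactly $1$ if $(V,\mathcal F)$ has a splitting;*
- *at least $W$ otherwise.*

*The weights are $1$ and $W$, and the construction takes time polynomial in $n$, $|\mathcal F|$ and $\log W$.*

Add new elements to $V$ until $|V|=n-k+2$. They lie in no member of $\mathcal F$, so the answer does not change. Let $P$ be a set of $k-2$ further symbols, and regard the $n$ elements of $V\cup P$ as unary predicates. The sample consists of:

- the positive examples $S^+=\{e(V\setminus\{v\}):v\in V\}\cup\{e(\{p\}):p\in P\}$, each of weight $W$;
- the negative examples $S_1^-=\{e(V\setminus F):F\in\mathcal F\}$, each of weight $W$;
- one more negative example $e(V)$, of weight $1$.

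The last example serves only to keep the optimum positive, so that nothing depends on how a ratio to zero is understood.

**Proposition 1.** *If $(V,\mathcal F)$ has a splitting, then some program with $k$ clauses has cost $1$.*

*Proof.* Let $V_1,V_2$ be the two parts. Take the clauses $q(X)\leftarrow\bigwedge_{a\in A}a(X)$, where $A$ is $V_1$, $V_2$, or $\{p\}$ with $p\in P$. Such a clause covers $e(B)$ exactly when $A\subseteq B$.

Each $e(\{p\})$ is covered. So is each $e(V\setminus\{v\})$, since one of the two parts avoids $v$. No $e(V\setminus F)$ is covered, since $F$ meets both parts and $V$ is disjoint from $P$. The only error is on $e(V)$. □

**Proposition 2.** *If a program with at most $k$ clauses is correct on $S^+\cup S_1^-$, then $(V,\mathcal F)$ has a splitting, and the program errs on $e(V)$.*

*Proof.* For $p\in P$, the body of $e(\{p\})$ shares no predicate with the body of any other example. By Lemma 1, a clause covering $e(\{p\})$ and another example would cover all examples, including those of the nonempty set $S_1^-$. So the examples $e(\{p\})$ take up $k-2$ distinct clauses, which cover nothing else in the sample.

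At most two clauses remain. Color each $v\in V$ by one of them that covers $e(V\setminus\{v\})$. If some $F\in\mathcal F$ had only one color, then by Lemma 1 that clause would cover the negative example $e(V\setminus F)$, because

$$\bigcap_{v\in F}(V\setminus\{v\})=V\setminus F.$$

Hence the coloring is a splitting. Finally, since $|V|\ge3$, two elements have the same color, and by Lemma 1 their clause covers $e(V)$. □

Theorem 1 follows. If there is a splitting, Proposition 1 attains cost $1$ and Proposition 2 excludes cost $0$. If there is none, Proposition 2 shows that every program with at most $k$ clauses errs on an example of weight $W$. □

## 4 Result on programs of polylogarithmic size

The first assertion below contains Theorem 4 of [7].

**Theorem 2.** *Let $d>0$ be a constant. If $NP\not\subseteq QP$, no quasi-polynomial-time algorithm approximates $Opt(\log^{d+2}n)$ to within $n^{\log^d n}$, whether the weights are written in unary or in binary. If $P\ne NP$, no polynomial-time algorithm does so with binary weights. Both assertions hold even for instances with positive optimum.*

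*Proof.* Let $g(n)=\lfloor\log^{d+2}n\rfloor$, and fix $n_0$ such that $2\le g(n)\le n/2$ for all $n\ge n_0$. Given an instance $(V,\mathcal F)$ of Set Splitting, apply Theorem 1 with

$$n=\max(n_0,2|V|),\qquad k=g(n),\qquad W=2^{\lceil\log n\rceil^{\lceil d\rceil+2}}>n^{\log^d n}.$$

Run the supposed algorithm on this sample and compute the cost of its output. If there is a splitting, the cost is at most $n^{\log^d n}<W$. Otherwise it is at least $W$. This decides Set Splitting.

The sample has polynomial size with binary weights and quasi-polynomial size with unary weights. A quasi-polynomial-time algorithm therefore gives $NP\subseteq QP$ in either case, and a polynomial-time algorithm for binary weights gives $P=NP$.

If $d$ is a real number for which $g$ cannot be computed efficiently, try every $k$ with $2\le k\le n/2$. Accept if some run returns a program with at most $k$ clauses and cost below $W$. By Theorem 1 this happens only if there is a splitting, and in that case it happens for $k=g(n)$. □

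## 5 Consequences for learning

The proof of the main theorem is complete. The same sample gives several extensions.

**Other sizes and factors.** The only property of $g$ used in Section 4 is that $2\le g(n)\le n/2$ for large $n$. With binary weights we may also take $W=2^{n^c}+1$ for any fixed integer $c\ge1$. For every such $g$, approximating $Opt(g)$ to within $2^{n^c}$ is therefore NP-hard. Taking $g$ and $W$ constant gives Theorem 1 of [7], and extends it from $k\ge3$ to $k\ge2$.

**Restricted classes.** Proposition 2 allows arbitrary function-free Horn clauses, while Proposition 1 uses only nonrecursive clauses whose single variable occurs in the head. The results thus hold for every class in between. This includes the $ij$-determinate nonrecursive clauses [6] and the $l$-local clauses considered in [7].

**Unweighted samples.** Replace each example of weight $W$ by $W$ copies of weight $1$, each with its own constant. The program of Proposition 1 still makes one error. A program with fewer than $W$ errors is correct on at least one copy of each replaced example, and Proposition 2 applies to those copies. So the first assertion of Theorem 2 holds with all weights equal to $1$.

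**Shared background knowledge.** One may instead collect all the facts $a(c_B)$ of the sample into one set $\mathcal{BK}$ and use the examples $q(c_B)\leftarrow\mathcal{BK}$. Lemma 1 remains true for the examples of the sample. Indeed, a clause covering two of them either has no head, and then covers them all, or has head $q(X)$ with $X$ a variable. In the second case, every body atom $a(X)$ has $a\in B_1\cap\dots\cap B_r$. It then suffices to take the substitution used for $B_1$ and change its value at $X$ to $c_B$. Proposition 1 is unaffected, and covering can be tested one variable at a time because all predicates are unary. Both theorems therefore hold in this setting too.

## References

1. B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.
2. V. Feldman. Optimal hardness results for maximizing agreements with monomials. ECCC Report TR06-032, 2006.
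3. M.R. Garey and D.S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979. Problem SP4.
4. K.-U. Höffgen and H.U. Simon. Robust trainability of single neurons. In *Proceedings of COLT'92*, 1992.
5. L. Lovász. Coverings and colorings of hypergraphs. In *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, pages 3–12, 1973.
6. S.H. Muggleton and C. Feng. Efficient induction of logic programs. In *Inductive Logic Programming*. Academic Press, 1992.
7. R. Nock and P. Jappy. Function-free Horn clauses are hard to approximate. In *Proceedings of ILP-98*, pages 195–204. Springer, 1998. doi:10.1007/BFb0027323.
8. R. Nock and F. Nielsen. Self-improved gaps almost everywhere for the agnostic approximation of monomials. *Theoretical Computer Science*, 377:139–150, 2007.
9. L. Pitt and L.G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35:965–984, 1988.
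10. G.D. Plotkin. A note on inductive generalization. *Machine Intelligence*, 5:153–163, 1970.
11. S. Sahni and T. Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23:555–565, 1976.
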